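\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb,amsfonts}

\def\a{\alpha}
\def\ve{\varepsilon}
\def\g{\gamma}
\def\G{\Gamma}
\def\ph{\varphi}
\def\d{\delta}
\def\la{\lambda}
\def\U{{\cal U}}
\def\P{{\cal P}}
\def\M{{\cal M}}
\def\C{{\cal C}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\hf{\hfill{$\Box$}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\begin{center}\Large{{\bf Existence of Ces\`aro and Abel Limits of Optimal Values for Integer Additive Systems with a Noncompact Rational Polyhedral State Constraint}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\bf Abstract.} We study time averaging and time discounting criteria for systems $y(t+1)=y(t)+v(u(t))$ with finitely many integer increments and a rational polyhedral state constraint, which may be unbounded. This class contains all Petri nets. We prove that the Ces\`aro and Abel limits of the optimal values exist for every initial state that admits an infinite trajectory and for every cost that is continuous on a compactification generated by rational linear maps. Costs that are piecewise constant on rational polyhedra are included. No controllability, nonexpansivity or boundedness of trajectories is assumed, and the two limits may differ. We also show that the sets of occupational measures generated from a single initial state converge without convexification. Both limits can fail to exist if the constraint has irrational coefficients.

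\section{Introduction}\label{Intro}

We are concerned with the controlled system
\begin{equation}\label{A1}
\begin{aligned}
&y(t+1)=y(t)+v(u(t)), \; t=0,1,\dots, \qquad y(0)=y_0,\\
&y(t)\in Y:=\{y\in\Z^m|\,Ay\ge b\},\\
&u(t)\in U(y(t)):=\{u\in U_0|\,Ay(t)\ge b(u)\},
\end{aligned}
\end{equation}
where $U_0$ is a finite set, $v:U_0\to\Z^m$, the matrix $A$ has {\em rational} entries, and $b$, $b(u)$ are given vectors. The set $Y$ may be unbounded. For $A$ equal to the identity and $b=0$, these systems are the Petri nets, or vector addition systems, that model production lines, inventories and networks of buffers. Finitely many operating modes can be represented by extra coordinates with values $0$ and $1$.

Let $\U(y_0)$ and $\U_S(y_0)$ be the sets of controls for which \eqref{A1} holds forever and during the first $S$ steps, respectively. Our only standing assumption is that $\U(y_0)\ne\emptyset$ for the given $y_0$. The optimal values of interest are
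\begin{equation}\label{A2}
V(S,y_0):={1\over S}\min_{u(\cdot)\in\U_S(y_0)}\sum_{t=0}^{S-1}g(y(t),u(t))
\end{equation}
and, for $\a\in(0,1)$,
\begin{equation}\label{A3}
V_\a(y_0):=(1-\a)\inf_{u(\cdot)\in\U(y_0)}\sum_{t=0}^{\infty}\a^tg(y(t),u(t)).
\end{equation}
Their limits as $S\to\infty$ and $\a\to1^-$ are the {\em Ces\`aro} and {\em Abel limits}.

Much is known about these limits once they exist. They coincide if the convergence is uniform \cite{LS92,OV}. On compact state spaces they can be estimated, and under continuity assumptions represented, by linear programming (LP) problems and related formulas \cite{BGS,BQR,CGMQ,GS}. Their existence is usually derived from controllability or from nonexpansivity combined with compactness; see \cite{CGMQ,QR,Renault}. On an unbounded state space the two limits can exist and differ \cite{LS92}, so arguments leading to uniform convergence cannot settle the question there.

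Shvartsman \cite{Sh} brought compactification into the LP approach in order to handle unbounded state constraints. His results hold for nonlinear dynamics. They concern the values minimized over the initial state, and the existence of the limits is obtained when optimal trajectories stay in a bounded set. The non-ergodic case, in which the limits depend on $y_0$, is proposed in \cite{Sh} for further study. We settle the existence question in that case for the systems \eqref{A1}, of which the example in \cite{Sh} is the simplest instance:

\medskip
{\em For every system \eqref{A1} with $\U(y_0)\ne\emptyset$ and every regular cost $g$, both the Ces\`aro limit and the Abel limit exist.}
\medskip

\noindent Regular costs are defined in Section \ref{Compact}. They include the costs with a finite limit at infinity, the costs that extend continuously to the sphere of directions at infinity, and the costs that are piecewise constant on a finite partition into rational polyhedra. Their products with $(1+|y|)^p$ are covered after normalization. We also prove that the sets of occupational measures generated from $y_0$ converge. For piecewise constant costs, we express the Ces\`aro limit as the infimum of the values of countably many finite-dimensional LP problems. We obtain no rate of convergence.

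The closest earlier work on the systems \eqref{A1} belongs to the theory of Petri nets. If $g$ depends only on $u$, the existence of the Ces\`aro limit can be deduced from Leroux's description of the vectors of control counts \cite{Ler10,Ler11}, and we claim no novelty in that case. State-dependent averages along infinite trajectories are studied from the algorithmic point of view in \cite{CHO}. To our knowledge, the convergence of \eqref{A2} and \eqref{A3} for state-dependent costs has not been established before.

The obstacle is that the known ways of lengthening a process translate its states, and this changes the cost. Suppose that a stock circulates among three buffers, grows by one unit in each round, and earns a reward while a buffer is empty. A process of length $S$ can make about $\sqrt S$ rounds, and a literal repetition of any round leaves a residue in a buffer that ought to be empty. In general, many such intermediate scales are nested. Our proof enlarges them one at a time to the scale of the horizon, and an LP error bound keeps the enlargements consistent along the process.

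We borrow several ideas. Lemmas \ref{L-dec} and \ref{L-word} are nonconstructive versions of the decomposition and pumping arguments of Mayr, Kosaraju and Lambert \cite{Mayr,Kos,Lam}, in the order-theoretic spirit of \cite{Ler11,LSch}. Treating separately the coordinates that stay small is familiar from random walks in an orthant \cite{FMM}.

Section \ref{Prelim} fixes notation and recalls known facts. Section \ref{Compact} introduces the compactification and states the convergence theorem, which is proved in Sections \ref{S-dec} and \ref{S-conv}. Section \ref{S-val} contains the results on optimal values and the examples.

\section{Occupational Measures and Preliminaries}\label{Prelim}

An admissible process generates the occupational measures
$$
{1\over S}\sum_{t=0}^{S-1}\d_{(y(t),u(t))}\quad\hbox{and}\quad(1-\a)\sum_{t=0}^{\infty}\a^t\d_{(y(t),u(t))}.
$$
Let $\G(S,y_0)$ and $\G_\a(y_0)$ be the sets of these measures. The values \eqref{A2} and \eqref{A3} are the infima of $\int g\,d\g$ over them. In \cite{GPS,Sh}, the union of such sets over all $y_0$ is convexified, and its limit is described by linear stationarity equations. Here we keep $y_0$ fixed and take no convex hull.

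It is convenient to bring \eqref{A1} to a normal form. Clearing denominators and rounding up, we may assume that $A$, $b$ and $b(u)$ are integer. Given integer matrices $L_1,\dots,L_k$ with $m$ columns, put
\begin{equation}\label{NF}
x(t):=(Ay(t)-b,\;y(t),\;L_1y(t),\dots,L_ky(t),\;t)\in\Z^d.
\end{equation}
Let $D:=\{1,\dots,d\}$, and let $P\subset D$ index the components of $Ay-b$. For $J\subset D$, the restriction of $x$ to $J$ is written $x_J$. The increment of $x$ depends only on $u$, and we denote it again by $v(u)$. A step with control $u$ is possible at $x$ if and only if
\begin{equation}\label{guard}
x_i\ge\pi_i(u)\quad\hbox{for all }i\in P,
\end{equation}
where $\pi(u)$ is the componentwise maximum of $b(u)-b$, $-v(u)_P$ and $0$.

A {\em word} $w$ is a finite sequence of controls. Its length is $|w|$, its total increment is $v(w)$, and $w^N$ is its $N$-fold repetition. We say that $w$ is {\em $J$-admissible from} $c\in\Z^J$ if the inequalities \eqref{guard} with $i\in J\cap P$ hold when $w$ is applied starting at $c$. This property persists when the coordinates of $c$ in $P$ are increased. Consequently:

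\medskip
(R) {\em If $w$ is $J$-admissible from $c+h$, and both $h$ and $h':=h+v(w)_J$ are nonnegative on $J\cap P$, then $w^N$ is $J$-admissible from $c+Nh$.}
\medskip

\noindent Indeed, the copies of $w$ start at the points $c+(N-j)h+jh'$ with $0\le j<N$.

A {\em flow} on a directed graph is a nonnegative function $\ph$ on the edges with equal inflow and outflow at every vertex. Its total mass is $|\ph|$. We use three standard facts.

\medskip
(F1) {\em Dickson's lemma} (see \cite{LSch}). Every infinite sequence in $\N^k$ has terms $c_i\le c_j$ with $i<j$. Hence there is no infinite strictly decreasing sequence of downward closed subsets of $\N^k$.

(F2) {\em Hoffman's bound} \cite{Hof}. If a cone is defined by finitely many homogeneous linear equations and nonstrict inequalities, then the distance from any point to the cone is at most a constant times the largest violation of these constraints.

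(F3) A flow of finite mass on a countable graph is a countable sum of nonnegative multiples of cycles. To see this, run through the cycles and subtract the largest possible multiple of each. The remainder has no cycle in its support. If it had a positive edge, the set of vertices reachable in the support from the head of that edge would have inflow and no outflow.
\medskip

For measures on a metric space, $\|\mu\|$ denotes the supremum of $\int q\,d\mu$ over the functions $q$ with $|q|\le1$ and Lipschitz constant at most $1$. This norm metrizes weak$^*$ convergence of nonnegative measures on a compact set.

\section{Compactification}\label{Compact}

Put $\rho(x):=x/(1+|x|)$. A function on $Y\times U_0$ is called {\em regular} if it is a uniform limit of functions of the form
\begin{equation}\label{reg}
Q(\rho(L_1y),\dots,\rho(L_ky),u),
\end{equation}
where the $L_j$ are integer matrices and $Q(\cdot,u)$ is continuous on the product of the closed unit balls. Equivalently, it extends continuously to $\bar Y\times U_0$, where $\bar Y$ is the closure of the image of $Y$ under $y\mapsto(\rho(Ly))_L$ and $L$ runs over all integer matrices with $m$ columns. The space $\bar Y$ is compact and metrizable. The choice $L=I$ yields all functions with a finite limit at infinity. Matrices with one row yield the indicators of rational half-spaces, and products of these yield the indicators of rational polyhedra.

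From now until Section \ref{S-val}, the matrices in \eqref{NF} are fixed. For $J\subset D$, let $X_J$ be the product of the closed unit balls of $\R^F$ over all nonempty $F\subset J$. Thus $X_\emptyset$ is a point. We write $X:=X_D$ and identify $c\in\Z^J$ with $(\rho(c_F))_F\in X_J$. If $\xi$ is in the closure of $\Z^J$, its component with $F=\{i\}$ is either $\rho(c)$ for an integer $c$ or $\pm1$. Accordingly, we say that its $i$th coordinate is finite and equal to $c$, or infinite.

Let $z\in\R^J$, let $J':=\{i\in J|\,z_i=0\}$ be its {\em zero set}, and let $\xi\in X_{J'}$. Define $z\oplus\xi\in X_J$ by
$$
(z\oplus\xi)_F:=\begin{cases}\xi_F,&F\subset J',\\ z_F/|z_F|,&F\not\subset J'.\end{cases}
$$
This is the point reached by going to infinity in the direction $z$ while the coordinates in $J'$ behave as $\xi$. It does not change when $z$ is multiplied by a positive number.

Let $\C$ be either the class of all finite admissible processes starting at $y_0$, or the class of those that can be continued forever. The first class is needed for \eqref{A2} and the second for \eqref{A3}. Denote by $\M_S$ the set of the measures
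\begin{equation}\label{mu}
{1\over S}\sum_{t=0}^{S-1}\d_{(x(t)/S,\;x(t),\;u(t))}\quad\hbox{on }\R^d\times X\times U_0
\end{equation}
generated by the processes of length $S$ in $\C$. All of them are supported in one compact set.

A {\em scheme} $\Pi$ consists of a process $(x(\cdot),u(\cdot))\in\C$, times $t_1\le\dots\le t_l$ and nonempty words $w_1,\dots,w_l$, $l\ge1$, with the following property. For each $N\ge0$, inserting $w_k^N$ into the control at time $t_k$ for all $k$ produces a process $\Pi_N\in\C$. Put
$$
\Lambda:=\sum_k|w_k|,\qquad h_k:=v(w_1)+\dots+v(w_k),\qquad h_k(\tau):=h_{k-1}+\tau v(w_k).
$$
For all but finitely many $\tau\in[0,1]$, the vector $h_k(\tau)$ has the same zero set $J_k$. Let $u_{kj}$ be the $j$th letter of $w_k$, and let $x_{kj}$ be $x(t_k)$ plus the increment of the first $j-1$ letters of $w_k$. Define a probability measure $\mu_\Pi$ by
\begin{equation}\label{scheme}
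\int q\,d\mu_\Pi:={1\over\Lambda}\sum_{k=1}^l\sum_{j=1}^{|w_k|}\int_0^1q\Big({h_k(\tau)\over\Lambda},\;h_k(\tau)\oplus(x_{kj})_{J_k},\;u_{kj}\Big)\,d\tau.
\end{equation}
Let $\M$ be the closure of the set of all $\mu_\Pi$.

\begin{Proposition}\label{P-easy}
The measures \eqref{mu} of the processes $\Pi_N$ converge to $\mu_\Pi$. For every $\mu\in\M$, the distance from $\mu$ to $\M_S$ tends to zero as $S\to\infty$.
\end{Proposition}

{\bf Proof.} After $i$ copies of $w_k$, the process $\Pi_N$ applies $u_{kj}$ at the state $x_{kj}+Nh_k(i/N)$. If $i/N\to\tau$ and $h_k(\tau)$ has zero set $J_k$, this state tends in $X$ to $h_k(\tau)\oplus(x_{kj})_{J_k}$. Since $\Pi_N$ has length $N\Lambda+O(1)$, dominated convergence gives the first assertion. Every horizon $S$ is obtained by deleting a bounded number of final steps from some $\Pi_N$, which gives the second. \hf

\begin{Theorem}\label{T-main}
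For every system \eqref{A1} with $\U(y_0)\ne\emptyset$ and for either class $\C$, the sets $\M_S$ converge to $\M$ in the Hausdorff metric.
\end{Theorem}

By Proposition \ref{P-easy} and compactness, it remains to prove the following. If processes $(x_n(\cdot),u_n(\cdot))\in\C$ have lengths $S_n\to\infty$ and their measures \eqref{mu} converge to $\mu^*$, then $\mu^*\in\M$. Such a sequence is fixed in the next two sections.

\section{Decomposition of Long Processes}\label{S-dec}

\subsection{Conventions}

To avoid repeated passage to subsequences, fix a free ultrafilter on the set of indices $n$. ``Almost all $n$'' means all $n$ in a member of it, and $\lim$ denotes the limit along it. Every sequence in a compact space has a limit. A sequence of numbers is {\em bounded} if $\lim|a_n|<\infty$ and {\em unbounded} otherwise. A sequence with values in a finite set is identified with the value it takes for almost all $n$.

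We suppress $n$ from the notation. Thus $S=(S_n)$, a {\em time} is a sequence of integers $r=(r_n)$ with $0\le r_n\le S_n$, and $x(r)=(x_n(r_n))$. Relations between such objects are required to hold for almost all $n$. A {\em segment} $I=[s,t]$ is given by two times $s\le t$. Its {\em steps} are the times $s\le r<t$, and its length is $|I|=t-s$. Words, flows, and the number of parts in a partition never depend on $n$.

We often use the following {\em diagonal principle}. Suppose that countably many conditions are imposed on the $n$th term of a sequence, and that for each $k$ some sequence satisfies the first $k$ of them for almost all $n$. Then a single sequence satisfies each of them for almost all $n$. It suffices to choose an $n$th term satisfying the first $k$ conditions with $k\le n$ as large as possible.

\subsection{Rich Segments}

For a segment $I$, let $K$ be the set of $i\in P$ for which $\max_Ix_i$ is bounded. The {\em graph} $G(I)$ has as its edges the pairs $(x_K(r),u(r))$, where $r$ is a step of $I$. The edge $(c,u)$ leads from $c$ to $c+v(u)_K$. This graph is finite, and we regard $K$ as part of it. Let $\Phi(I)$ be the vector that counts the uses of each edge in $I$. Its inflow and outflow at any vertex differ by at most $1$. For a function $\ph$ on the edges, put $v(\ph):=\sum\ph(c,u)v(u)\in\R^d$.

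A segment $I$ of positive length is called {\em rich} if

(i) every entry of $\Phi(I)$ is unbounded;

(ii) there are a subsegment $[s',t']$ with the same graph and a time $r\in[s',t']$ such that $x_J(s')=x_J(r)=x_J(t')$, where $J:=\{i\in P|\,x_i(r)\hbox{ is bounded}\}$.

\noindent The time $r$ is called an {\em anchor} of $I$.

\begin{Lemma}\label{L-dec}
Every segment can be partitioned into finitely many rich segments and single steps.
\end{Lemma}

{\bf Proof.} Let $I^\downarrow$ be the set of $c\in\N^P$ such that $c\le x_P(r)$ for some time $r\in I$. This set is downward closed and determines $K$. We argue by induction, comparing segments first by inclusion of the sets $I^\downarrow$ and, if these are equal, by the number of edges. This order is well founded by (F1).

For each $n$, let $r$ maximize $\sum_{i\in P}\rho(x_i(r))$ over $I=[s,t]$. Define $J$ as in (ii), and let $s'$ and $t'$ be the first and last times in $I$ at which $x_J=x_J(r)$.

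Suppose that $s<s'$ and $[s,s'-1]^\downarrow=I^\downarrow$. The diagonal principle gives a time $r'\in[s,s'-1]$ with $\lim x_P(r')\ge\lim x_P(r)$ in $(\N\cup\{\infty\})^P$. By the choice of $r$, equality holds. Then $x_J(r')=x_J(r)$, contrary to the definition of $s'$. Hence the induction hypothesis applies to $[s,s'-1]$, and likewise to $[t'+1,t]$ if $t'<t$.

If $[s',t']$ has positive length and is not rich, it uses some edge of its graph a bounded number of times. Removing these steps leaves finitely many segments that are smaller than $I$ in our order. The induction hypothesis applies to them as well. \hf

\begin{Lemma}\label{L-word}
Let $I$ be rich, with $r$ and $J$ as in {\rm (ii)}. Let $\ph$ be a rational flow that is positive on all edges of $G(I)$. Let $h$ be a rational vector such that $h$ and $h':=h+v(\ph)$ are nonnegative on $P$. Then there are an integer $k\ge1$ and a word $w$ such that $kh\in\Z^d$, $|w|=k|\ph|$, $v(w)=kv(\ph)$, and $w$ is $J$-admissible from $x_J(r)+kh_J$.
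\end{Lemma}

{\bf Proof.} Put $c:=x_J(r)$ and note that $K\subset J$. By (ii), the graph $G(I)$ is strongly connected. For $c',c''\in\N^J$, write $c'\to c''$ if some walk in $G(I)$ starting at $c'_K$ is $J$-admissible from $c'$ and leads to $c''$. Let $R:=\{c'|\,c\to c'\to c\}$.

For almost all $n$, the set $R$ contains all values of $x_J$ on $[s',t']$. Hence it is unbounded in each coordinate $i\in J\setminus K$. By (F1), for such $i$ there are $c',c'+e\in R$ with $e\ge0$, $e_K=0$ and $e_i>0$. Translating by $e$ the walks $c'\to c$ and $c\to c'$, we obtain
$$
c\to c'+e\to c+e\quad\hbox{and}\quad c+e\to c'+e\to c.
$$
Concatenation over $i$ gives a vector $e$ that is zero on $K$ and positive on $J\setminus K$, and closed walks $a$, $a'$ realizing $c\to c+e$ and $c+e\to c$. If $J=K$, these walks are empty.

Choose $M$ such that $Mh$ and $M\ph$ are integer and $M\ph$ exceeds the edge counts of $aa'$ on every edge. The difference is a positive integer flow. By Euler's theorem, it is the vector of edge counts of a closed walk $w_0$ starting at $c_K$. For large $j$, the word $w_0$ is $J$-admissible from $c+je$, because \eqref{guard} holds on $K$ along every walk in $G(I)$.

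Put $k:=jM$ and $w:=a^jw_0^j(a')^j$. The edge counts of $w$ are $k\ph$. Apply $w$ at $c+kh_J$. The copies of $a$ start at points $\ge c$. The copies of $w_0$ start at $c+je+M((j-i)h+ih')_J\ge c+je$, where $0\le i<j$. The copies of $a'$ start at points $\ge c+e$. Thus $w$ is $J$-admissible. \hf

\subsection{Recurrence}

For $\theta\in(0,1)$, let $Z_\theta\subset X\times U_0$ be the set of the points $\lim(x(r),u(r))$ with $\lim r/S=\theta$.

\begin{Lemma}\label{L-zone}
For all but countably many $\theta\in(0,1)$ and all sufficiently small $\d>0$, the segment $I=[\lfloor\theta S\rfloor,\lfloor(\theta+\d)S\rfloor]$ has the following properties.

{\rm (a)} Its graph $G_\theta$ does not depend on $\d$. The edges of $G_\theta$ are obtained from the points of $Z_\theta$ by keeping the control and the coordinates in $K$.

{\rm (b)} For any $l\ge0$ and $\zeta_1,\dots,\zeta_l\in Z_\theta$, there are times $r_1<\dots<r_l$ with $\lim(x(r_k),u(r_k))=\zeta_k$ that cut $I$ into $l+1$ rich segments with graph $G_\theta$.
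\end{Lemma}

{\bf Proof.} The set $Z$ of all points $\lim(r/S,x(r),u(r))$ is closed by the diagonal principle, and hence compact. For each $O$ in a countable base of $X\times U_0$, the set $\{\theta|\,Z_\theta\cap O\ne\emptyset\}$ has at most countably many points isolated from the right. Exclude all these points. For any remaining $\theta$ and any $\d\in(0,1-\theta)$ we have:

\medskip
$(*)$ Any finite list of open sets meeting $Z_\theta$ is visited, in the given order, by $(x(r),u(r))$ at steps of $I$.
\medskip

\noindent Indeed, going through the list backwards, we can choose $\theta+\d>\theta_l>\dots>\theta_1>\theta$ such that $Z_{\theta_k}$ meets the $k$th set.

Let $K$ consist of the $i\in P$ for which the $i$th coordinate is finite on all of $Z_\theta$. By compactness, these coordinates take finitely many values on $Z_\theta$, so the description in (a) defines a finite graph $G_\theta$. Since $Z$ is compact, for small $\d$ every step of $I$ is an edge of $G_\theta$. By $(*)$, every edge occurs in $I$, and every coordinate in $P\setminus K$ is unbounded on $I$. This proves (a).

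For (b), fix $\zeta\in Z_\theta$. Take a finite list $B$ of points of $Z_\theta$ in which every edge is represented and every coordinate in $P\setminus K$ is infinite at least once. Apply $(*)$ to the $1/j$-neighborhoods of the points in the list
$$
\zeta,B^j,\zeta,\;\zeta_1,\;\zeta,B^j,\zeta,\;\zeta_2,\;\dots,\;\zeta_l,\;\zeta,B^j,\zeta,
$$
where $B^j$ is $B$ repeated $j$ times. The diagonal principle gives times $r_k$ with the required limits and, in each of the $l+1$ parts, two times $s'<t'$ at which the limit is $\zeta$. It also ensures that on $[s',t']$ all edge counts and all coordinates in $P\setminus K$ are unbounded. Each part is therefore rich, with graph $G_\theta$ and anchor $s'$. \hf

\bigskip

A segment as in Lemma \ref{L-zone} is called a {\em zone at} $\theta$. Only nonexceptional values of $\theta$ are used below.

\section{Convergence of the Sets of Occupational Measures}\label{S-conv}

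We approximate $\mu^*$ by piecewise linear paths in $\R^d$, called plans, whose pieces carry local statistics of the given processes. We then simplify these statistics until all of them come from periodic words.

\subsection{Plans}

A segment $I=[s,t]$ of unbounded length {\em has level} $J\subset D$ if $\max_I|x_J|/|I|$ is bounded and $\min_I|x_i|$ is unbounded for every $i\notin J$. Its {\em profile} and its {\em measure} on $X_J\times U_0$ are
$$
z(\tau):=\lim{x_J(s+\lfloor\tau|I|\rfloor)\over|I|},\quad\tau\in[0,1],\qquad\sigma:=\lim{1\over|I|}\sum_{r=s}^{t-1}\d_{(x_J(r),u(r))}.
$$
The profile is Lipschitz, and the convergence to it is uniform.

The segment {\em lies at} $\theta$ if $\lim s/S=\lim t/S=\theta$. In that case its steps are edges of $G_\theta$, and the set $K$ of this graph is contained in $J$. The limit frequencies of the edges form a flow $\psi$ on $G_\theta$ with $|\psi|=1$ and $v(\psi)_J=z(1)-z(0)$. Each entry of $\psi$ is the integral with respect to $\sigma$ of a continuous function determined by the edge.

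A {\em pattern of level $J$ at $\theta$} is an object of one of three kinds.
\begin{itemize}
\item A {\em flat} is a segment of level $J$ lying at $\theta$ with $z\equiv0$.
\item An {\em arch} is a segment $[s,t]$ of level $J$ lying at $\theta$ with $z(\tau)\ne0$ for $0<\tau<1$, together with a {\em closing flow} $\chi$ on $G_\theta$ such that $v(\psi+\chi)_J=0$. Its {\em base point} is $\lim(x(s),u(s))\in Z_\theta$.
\item A {\em loop} consists of a {\em base point} in $Z_\theta$ and a nonempty word $w$. The finite coordinates of the base point are exactly those in $J$ and form a vector $c\in\Z^J$. The word is a walk in $G_\theta$ from $c_K$, is $J$-admissible from $c$, and has $v(w)_J=0$. Here $\sigma$ is the empirical measure of the pairs $(x_J,u)$ met when $w$ is applied at $c$, and $\psi$ is the vector of edge frequencies of $w$.
\end{itemize}
For flats and loops we set $\chi:=0$. Thus $v(\psi+\chi)_J=0$ for every pattern.

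A {\em move} with flow $\ph$ takes a position $h\in\R^d$ to $h+v(\ph)$. A {\em transfer} is a move with an arbitrary flow, and it carries no measure. A {\em working move} is given by a pattern and a duration $\la>0$, and its flow is $\ph=\la(\psi+\chi)$. It is allowed only if every point $h(\tau):=h+\tau v(\ph)$, $0\le\tau\le1$, has zero set exactly $J$, the level of the pattern. It carries the measure
\begin{equation}\label{move}
q\mapsto\la\int_0^1\int q(h(\tau),\,h(\tau)\oplus\xi,\,u)\,\sigma(d\xi,du)\,d\tau.
\end{equation}
This measure depends continuously on $\sigma$, $\la$ and the endpoints, as long as the move remains allowed.

A {\em chain} is a finite sequence of moves, each starting where the previous one ends, with all endpoints nonnegative on $P$. Its measure is the sum of the measures \eqref{move}, and its {\em weight} is the total mass of its flows. Chains in $\R^J$ are defined in the same way, with only the coordinates in $J$ retained and with levels contained in $J$. Their measures live on $\R^J\times X_J\times U_0$.

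A {\em plan} consists of a partition of $[0,S]$ into finitely many rich segments and single steps, and a chain starting at $0$. Some of the segments are designated zones. The moves are assigned to the segments in chronological order. A zone at $\theta$ receives transfers on $G_\theta$ and working moves with patterns at $\theta$. Any other rich segment $I$ receives one transfer on $G(I)$.

Adjacent transfers in a zone can be merged, and zero transfers can be inserted. We therefore assume that in each zone transfers and working moves alternate, beginning and ending with a transfer. The {\em error} of a plan with measure $\mu$ and weight $T$ is
$$
\|\mu-\mu^*\|+|T-1|.
$$

\subsection{Passing from One Scale to the Next}

\begin{Lemma}\label{L-flat} Let $\ve>0$.

{\rm (a)} There is a plan with error less than $\ve$ all of whose patterns are flats.

{\rm (b)} For every arch of level $J$ at $\theta$, there is a chain in $\R^J$ from $z(0)$ to $z(1)$ with total flow $\psi$ on $G_\theta$ such that its patterns are flats at $\theta$ of levels strictly contained in $J$, and the marginal of its measure on $X_J\times U_0$ is within $\ve$ of $\sigma$.
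\end{Lemma}

{\bf Proof.} Let $I=[s,t]$ be the segment $[0,S]$ with $J=D$ in case (a), and the segment of the arch in case (b). Disintegrate
$$
\lim{1\over|I|}\sum_{r=s}^{t-1}\d_{((r-s)/|I|,\;x_J(r),\;u(r))}=d\tau\,\nu_\tau(d\xi,du).
$$
The measure $\int_0^1\d_{z(\tau)}\otimes\nu_\tau\,d\tau$ equals $\mu^*$ in case (a) and has marginal $\sigma$ in case (b). Let $J(\tau)$ be the zero set of $z(\tau)$, and let $\sigma_\tau$ be the marginal of $\nu_\tau$ on $X_{J(\tau)}\times U_0$. Almost every $\tau\in(0,1)$ has the following properties.
\begin{itemize}
\item It is a Lebesgue point of $\tau\mapsto\nu_\tau$ in the weak$^*$ sense.
\item The derivative $z'(\tau)$ exists and vanishes on $J(\tau)$.
\item The measure $\nu_\tau$ is the image of $\sigma_\tau$ under $(\xi,u)\mapsto(z(\tau)\oplus\xi,u)$.
\end{itemize}
The last property holds because $\rho(x_F)$ converges to $z_F/|z_F|$ locally uniformly on the set where $z_F\ne0$. Fix such a $\tau$. In case (a), require also that $\theta:=\tau$ is nonexceptional.

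Put $I_\d:=[s+\lfloor\tau|I|\rfloor,\,s+\lfloor(\tau+\d)|I|\rfloor]$. Given $k$, for small $\d$ we have $k\le|I_\d|\le|I|/k$, and the empirical measure of $(x_{J(\tau)},u)$ on $I_\d$ is within $1/k$ of $\sigma_\tau$. Moreover, on $I_\d$ we have $|x_{J(\tau)}|\le|I_\d|/k$ and $|x_i|\ge k$ for all $i\in D\setminus J(\tau)$. By the diagonal principle, there is a flat at $\theta$ of level $J(\tau)$ with measure $\sigma_\tau$. Denote its flow by $\psi_\tau$. In case (b), $J(\tau)\ne J$ by the definition of an arch.

In case (a), take $\d$ so small that $I_\d$ is a zone. Let $\ph_\d$ be the limit of the counts of the edges of $G_\theta$ in $I_\d$, divided by $|I|$. Then $\ph_\d/\d\to\psi_\tau$ as $\d\to0$. Fix $\eta\in(0,1)$. For all small $\d$ we have
$$
\ph_\d\ge(1-\eta)\d\psi_\tau.
$$
Also, for small $\d$, the working move from $z(\tau)$ with our flat and duration $(1-\eta)\d$ is allowed, and its measure is within $2\eta\d$ of $\int_\tau^{\tau+\d}\d_{z(\tau')}\otimes\nu_{\tau'}\,d\tau'$. Following it by the transfer $\ph_\d-(1-\eta)\d\psi_\tau$, we arrive at $z(\tau+\d)$.

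By Vitali's covering theorem, finitely many disjoint intervals $[\tau,\tau+\d]$ of this kind have total length greater than $1-\eta$. Use the two moves just described on each of them. In case (a), partition the remaining parts of $I$ by Lemma \ref{L-dec}. To each remaining segment assign the transfer equal to the limit of its edge counts divided by $|I|$; in case (b) the edges are those of $G_\theta$. These transfers join points of the profile.

The resulting chain has weight $1$, and in case (b) its total flow is $\psi$. Its measure is within $3\eta$ of $\int_0^1\d_{z(\tau)}\otimes\nu_\tau\,d\tau$. It remains to take $\eta<\ve/3$. \hf

\begin{Lemma}\label{L-arch}
In a plan with error less than $\ve$, a working move whose pattern is a flat of level $J$ can be replaced by transfers and working moves with arches and loops of level $J$, so that the error remains less than $\ve$.
\end{Lemma}

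{\bf Proof.} Let $I$, $\sigma$, $\psi$ belong to the flat, and let $E$ be the support of $\psi$. The vectors $v(\ph)_J$, where $\ph$ is a flow supported in $E$, form a linear space. Indeed, $M\psi-\ph$ is such a flow for large $M$, and $v(\psi)_J=0$. Hence there is a constant $C$ such that every vector $e$ in this space equals $v(\chi)_J$ for a flow $\chi$ supported in $E$ with $|\chi|\le C|e|$.

Fix $\kappa\in(0,1)$. Let $\Sigma$ be the set of measures of those loops and arches of level $J$ at $\theta$ whose flows $\psi'$, $\chi'$ are supported in $E$ and satisfy $|\chi'|\le2C\kappa$. We claim that
\begin{equation}\label{hull}
\sigma\in\overline{\rm co}\,\Sigma.
\end{equation}
Write $\sigma=\sigma^0+\sigma^\infty$, where $\sigma^0$ is the restriction of $\sigma$ to $\Z^J\times U_0$. It suffices to show that each nonzero summand, after normalization, belongs to $\overline{\rm co}\,\Sigma$.

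The points of $\Z^J$ are isolated in its closure, so $\sigma^0(\{(c,u)\})$ is the limit frequency of the pair $(c,u)$ in $I$. These frequencies form a flow of finite mass on the graph with vertex set $\Z^J$. By (F3), it is a sum of multiples of cycles. Each cycle consists of steps that have positive frequency in $I$. It is therefore a loop with flow supported in $E$, whose base point is supplied by a step of $I$ at which $x_J$ is the initial vertex of the cycle. This settles $\sigma^0$.

For $\sigma^\infty$, put $R(r):=1+|x_J(r)|$. For each $n$, go through the times of $I$ in order of nondecreasing $R$. Select a time $r$ if its distance from all previously selected times is at least $R(r)/\kappa$. Every $t\in I$ is then within $R(t)/\kappa$ of a selected time. Call the intervals between consecutive selected times {\em pieces}. For a piece $[r,r']$ and $t\in[r,r']$,
\begin{equation}\label{piece}
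R(r),\,R(r')\le\kappa(r'-r),\qquad\kappa\min\{t-r,\,r'-t\}\le R(t)\le C_1(r'-r),
\end{equation}
where $C_1:=1+\max|v(u)|$. Since $\lim\max_IR/|I|=0$, the two ends of $I$ that are not covered by pieces contribute nothing to $\sigma$.

By the diagonal principle, there is an unbounded $B$ such that the limit fraction of steps with $R\le C_1B$ equals the mass of $\sigma^0$. These steps contribute exactly $\sigma^0$ to $\sigma$. By \eqref{piece}, they include all steps of the pieces of length at most $B$. On the other hand, any piece has at most $2k/\kappa+2$ steps with $R\le k$, so the pieces longer than $B$ contribute no mass to $\Z^J\times U_0$. Therefore these long pieces contribute exactly $\sigma^\infty$.

Let $\eta_n$ be the fraction of steps of $I$ whose edges are not in $E$. Then $\lim\eta_n=0$. Discard the long pieces in which this fraction exceeds $\sqrt{\eta_n}$. Their total length is at most $\sqrt{\eta_n}|I|$, so the remaining long pieces still contribute $\sigma^\infty$.

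Suppose $\sigma^\infty\ne0$, and choose any one remaining long piece for almost every $n$. By \eqref{piece}, we obtain a segment of level $J$ at $\theta$ whose profile is nonzero on $(0,1)$ and satisfies $|z(0)|,|z(1)|\le\kappa$. Its flow is supported in $E$, so it has a closing flow supported in $E$ of mass at most $2C\kappa$. Thus its measure $\sigma'$ belongs to $\Sigma$. Given a continuous function $q$, choose the piece on which the average of $q$ is least. Then $\int q\,d\sigma'$ does not exceed the integral of $q$ with respect to the normalized measure $\sigma^\infty$. The separation theorem completes the proof of \eqref{hull}.

By \eqref{hull}, there is a finite convex combination $\sum\la'_k\sigma_k$ of elements of $\Sigma$ that is within $\kappa$ of $\sigma$ and satisfies $\sum\la'_k\psi_k\le(1+\kappa)\psi$. Dividing the coefficients by $1+\kappa+2C\kappa/\min_E\psi$, we get numbers $\la_k>0$ with
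$$
\ph_0:=\psi-\sum_k\la_k(\psi_k+\chi_k)\ge0,\qquad\Big\|\sum_k\la_k\sigma_k-\sigma\Big\|=O(\kappa).
$$

Let $\la$ be the duration of the given move. Replace this move by $M$ repetitions of the following block: the working moves with the chosen patterns and durations $\la\la_k/M$, followed by the transfer $\la\ph_0/M$. The total flow is unchanged. The coordinates in $J$ stay zero, and the others stay within $O(1/M)$ of the original path. For large $M$ we therefore obtain a plan. As $M\to\infty$, the measure of the new moves tends to \eqref{move} with $\sum\la_k\sigma_k$ in place of $\sigma$. Taking $\kappa$ small and then $M$ large keeps the error below $\ve$. \hf

\subsection{Enlarging an Intermediate Scale}

In a plan, the coordinates in $J$ are zero during an arch of level $J$. To apply Lemma \ref{L-flat}(b), we must give them the value $\beta z(0)$ with some $\beta>0$. This has to be done by changing the transfers along the whole plan, without disturbing the coordinates that other working moves require to be zero.

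Consider a plan without flats. Let $J_k$ be the level of its $k$th working move, and let $z_k$ be the profile if the pattern is an arch. By Lemma \ref{L-zone}(b), there are increasing times $r_k$ in the corresponding zones such that $\lim(x(r_k),u(r_k))$ is the $k$th base point and the zones are cut into rich segments with unchanged graphs. The rich segments $I_1,\dots,I_l$ of the refined partition correspond one-to-one to the transfers of the plan.

Let $H$ be the polyhedral cone of the tuples $\ph'=(\ph'_1,\dots,\ph'_l)$ such that $\ph'_j$ is a flow on $G(I_j)$ and $v(\ph'_1)+\dots+v(\ph'_j)$ is nonnegative on $P$ for all $j$. Let $h'_k(\ph')$ be the sum of $v(\ph'_j)$ over the segments preceding $r_k$. Adding $\d\ph'_j$ to the $j$th transfer for every $j$, where $\ph'\in H$ and $\d>0$, preserves nonnegativity on $P$. It shifts the $k$th working move by $\d h'_k(\ph')$.

\begin{Lemma}\label{L-cone}
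{\rm (a)} If the plan contains an arch, then there are $\ph'\in H$ and numbers $\beta_k\ge0$, indexed by the arches and not all zero, such that $h'_k(\ph')_{J_k}=\beta_kz_k(0)$ for arches and $h'_k(\ph')_{J_k}=0$ for loops.

{\rm (b)} If all patterns are loops, then there is $\ph'\in H$ with all entries positive such that $h'_k(\ph')_{J_k}=0$ for all $k$.
\end{Lemma}

{\bf Proof.} Let $\Phi:=(\Phi(I_1),\dots,\Phi(I_l))$. The initial state is fixed, and the partition has finitely many single steps. Hence $\Phi$ violates the constraints defining $H$ by bounded amounts, and $h'_k(\Phi)-x(r_k)$ is bounded.

(a) If $z_k(0)=0$ for some arch, take $\ph'=0$, $\beta_k=1$ for this arch, and all other coefficients zero. Otherwise, for every arch the vector $x_{J_k}(r_k)$ is unbounded and has limit direction $z_k(0)/|z_k(0)|$, since this is recorded in the base point. For every loop, $x_{J_k}(r_k)$ is bounded. Put $\ell:=\max_k|x_{J_k}(r_k)|$. Then $\lim x_{J_k}(r_k)/\ell$ equals $0$ for loops and $\beta_kz_k(0)$ for arches, with $\beta_k\ge0$ not all zero.

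By (F2), $\Phi$ is at a bounded distance from $H$. Thus the tuple of these limits lies in the closure of the image of $H$ under the linear map $\ph'\mapsto(h'_k(\ph')_{J_k})_k$. This image is polyhedral and hence closed.

(b) Add the equations $h'_k(\ph')_{J_k}=0$ to the definition of $H$. They too are violated by $\Phi$ by bounded amounts, so $\Phi$ is at a bounded distance from the smaller cone. All entries of $\Phi$ are unbounded, because the segments are rich. For almost all $n$, a nearest point of the smaller cone therefore has positive entries. \hf

\begin{Lemma}\label{L-open}
Suppose that a plan has error less than $\ve$, contains no flats, and contains an arch. Then there is a plan with error less than $\ve$ in which one or more of the working moves with arches are replaced by transfers and flats, each flat having strictly smaller level than the arch it replaces. The other working moves keep their patterns.
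\end{Lemma}

{\bf Proof.} Take $\ph'$ and $\beta_k$ from Lemma \ref{L-cone}(a), and add $\d\ph'$ to the transfers. The loops and the arches with $\beta_k=0$ are shifted by vectors that vanish on their levels. These moves remain allowed for small $\d$, and their measures change by $o(1)$ as $\d\to0$. The weight changes by $O(\d)$.

Consider an arch with $\beta:=\beta_k>0$. Let $J$ be its level, $\la$ its duration, and $h(\cdot)$ its path before the shift. The $J$-part of its starting position is now $\d\beta z(0)$. Take the chain from Lemma \ref{L-flat}(b), whose marginal $\tilde\sigma$ is as close to $\sigma$ as we please, and append the transfer $\chi$. This is a chain in $\R^J$ from $z(0)$ back to $z(0)$ with total flow $\psi+\chi$.

Multiply its positions, flows and durations by $\d\beta$, and repeat it $M:=\lfloor\la/(\d\beta)\rfloor$ times. Finish with the transfer $(\la-M\d\beta)(\psi+\chi)$, which does not change the coordinates in $J$. The total flow is $\la(\psi+\chi)$, so these moves can take the place of the arch.

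During the $j$th repetition, the position in $\R^d$ is within $O(\d)$ of $h(j/M)$. Thus the coordinates outside $J$ keep their nonzero signs, while those in $J$ follow the rescaled chain. For small $\d$ all the new moves are allowed, and nonnegativity on $P$ holds.

It remains to compute the measure. Let $\tilde h$ be a position on a working move of the $j$th repetition. Then $\tilde h_J=\d\beta\tilde z$, where $\tilde z$ is the corresponding position in the unscaled chain. The points
$$
\tilde h\oplus\xi\quad\hbox{and}\quad h(j/M)\oplus(\tilde z\oplus\xi)
$$
have equal components for $F\subset J$. Their components for $F\not\subset J$ differ by $O(\d)$, since $|h_F(\cdot)|$ is bounded away from zero. Hence, as $\d\to0$, the measure of the new moves tends to \eqref{move} with $\tilde\sigma$ in place of $\sigma$.

Make this replacement for all arches with $\beta_k>0$. If each $\tilde\sigma$ is chosen close enough to $\sigma$ and $\d$ is then taken small, the error stays below $\ve$. \hf

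\subsection{Proof of Theorem \ref{T-main}}

Fix $\ve\in(0,1/2)$. Lemmas \ref{L-flat}(a) and \ref{L-arch} give a plan with error less than $\ve$ and without flats. As long as it contains an arch, apply Lemma \ref{L-open} and then remove the new flats by Lemma \ref{L-arch}. Let $N_j$ be the number of working moves with arches whose level has $j$ elements. Each round decreases $(N_d,\dots,N_1)$ lexicographically. After finitely many rounds we reach a plan with error less than $\ve$ whose patterns are all loops.

Add to the transfers a small multiple of the tuple from Lemma \ref{L-cone}(b). Every transfer becomes positive on all edges of its graph. Now prescribe the sign, positive, zero or negative, of each coordinate of each endpoint of a move to be what it currently is. Together with flow conservation and positivity, this gives a system of rational linear equations and strict inequalities in the transfers and durations. Its rational solutions are dense in the set of all solutions. We may therefore assume that all transfers and durations are rational, and that the error is still less than $\ve$.

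Number all moves consecutively. Let the $k$th move have flow $\ph_k$ and lead from $h_{k-1}$ to $h_k$. For a transfer, let $t_k$ be an anchor of its segment $I_j$. For a loop, let $t_k$ be the time chosen for it before Lemma \ref{L-cone}. The times $t_k$ are nondecreasing. Put $P_k:=\{i\in P|\,x_i(t_k)\hbox{ is bounded}\}$.

There are an integer $M\ge1$ and words $w_k$ such that
$$
|w_k|=M|\ph_k|,\qquad v(w_k)=M(h_k-h_{k-1}),
$$
and $w_k$ is $P_k$-admissible from $(x(t_k)+Mh_{k-1})_{P_k}$. For a transfer, this follows from Lemma \ref{L-word}. For a loop, we take a power of its word. Property (R) allows us to pass to a common $M$.

Now fix an index $n$ for which the finitely many relations used above hold, including $x_J(t_k)=c$ for each loop. We may also require the coordinates $x_i(t_k)$, $i\in P\setminus P_k$, to be so large that $w_k$ is $P$-admissible from $(x(t_k)+Mh_{k-1})_P$. Insert $w_k^N$ at time $t_k$ into the $n$th process, for all $k$.

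The inserted words are admissible by (R). The original steps are translated by the vectors $NMh_k$, which are nonnegative on $P$, so they remain admissible. The same is true of any continuation of the original process. Thus we have a scheme $\Pi$ for the class $\C$.

Let $\mu$ and $T$ be the measure and the weight of the plan. The total length of the words is $MT$. Comparing \eqref{scheme} with \eqref{move}, we see that the loops contribute to $\mu_\Pi$ the measure $\mu/T$ with its $\R^d$-component divided by $T$. The transfers contribute the remaining mass. Both $T$ and the mass of $\mu$ are within $\ve$ of $1$, and all positions have norm at most $T\max|v(u)|$. Hence $\|\mu_\Pi-\mu^*\|\le C\ve$, where $C$ depends only on $v$. Since $\ve$ is arbitrary, $\mu^*\in\M$. \hf

\section{Ces\`aro and Abel Limits}\label{S-val}

\subsection{Existence of the Limits}

\begin{Theorem}\label{T-val}
Consider a system \eqref{A1} with rational $A$ and $\U(y_0)\ne\emptyset$. Let $g(y,u)=(1+|y|)^pq(y,u)$, where $q$ is regular and $p\ge0$. Then the finite limits
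$$
\lim_{S\to\infty}S^{-p}V(S,y_0)\quad\hbox{and}\quad\lim_{\a\to1^-}(1-\a)^pV_\a(y_0)
$$
exist. In particular, for regular $g$ the Ces\`aro and Abel limits exist. In that case
\begin{equation}\label{formula}
\lim_{S\to\infty}V(S,y_0)=\inf_\Pi{\cal J}(\Pi),
\end{equation}
where $\Pi$ runs over the schemes for the class of all finite admissible processes, and ${\cal J}(\Pi)$ is the limit of the average cost of $\Pi_N$ as $N\to\infty$.
\end{Theorem}

{\bf Proof.} Since $|y(t)|\le|y_0|+Ct$, a uniform change of $q$ by $\eta$ changes the normalized cost of every process by $O(\eta)$. We may therefore assume that $q$ has the form \eqref{reg}, and regard it as a continuous function on $X\times U_0$. For $h\in\R^d$, let $h^y$ and $h^t$ be the components corresponding to $y$ and $t$ in \eqref{NF}. For $p=0$, read $|h^y|^p$ as $1$.

Let $\C$ be the class of all finite admissible processes. By Theorem \ref{T-main},
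$$
S^{-p}V(S,y_0)=\min_{\mu\in\M_S}\int(S^{-1}+|h^y|)^pq\,d\mu\;\longrightarrow\;\min_{\mu\in\M}\int|h^y|^pq\,d\mu.
$$
Together with Proposition \ref{P-easy}, this also gives \eqref{formula}.

Next, let $\C$ be the class of processes that can be continued forever. Fix $T>0$ and put $S:=\lceil T/(1-\a)\rceil$. For an infinite admissible process, let $\mu\in\M_S$ be the measure of its first $S$ steps. As $\a\to1^-$, uniformly over all such processes,
\begin{equation}\label{tail}
\Big|(1-\a)^{p+1}\sum_{t=0}^\infty\a^tg(y(t),u(t))-T^{p+1}\int e^{-Th^t}|h^y|^pq\,d\mu\Big|\le\epsilon(T)+o(1),
\end{equation}
where $\epsilon(T):=C\int_T^\infty s^pe^{-s}\,ds$ bounds the terms with $t\ge S$ and $C$ does not depend on $T$. Every element of $\M_S$ arises in this way. By Theorem \ref{T-main}, the minimum over $\M_S$ of the integral in \eqref{tail} converges. Hence the upper and lower limits of $(1-\a)^pV_\a(y_0)$ differ by at most $2\epsilon(T)$. Let $T\to\infty$. \hf

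\begin{Theorem}\label{T-sets}
For a system \eqref{A1} with rational $A$ and $\U(y_0)\ne\emptyset$, the sets $\G(S,y_0)$ as $S\to\infty$ and the sets $\G_\a(y_0)$ as $\a\to1^-$ have limits in the Hausdorff metric on subsets of the space $\P(\bar Y\times U_0)$ of probability measures.
\end{Theorem}

{\bf Proof.} The weak$^*$ topology is given by the metric $\sum_j2^{-j}|\int q_j\,d\g-\int q_j\,d\g'|$, where the $q_j$ have the form \eqref{reg} and are dense in the unit ball of $C(\bar Y\times U_0)$. It suffices to verify the Cauchy property for the images of our sets under each map $\g\mapsto(\int q_j\,d\g)_{j\le k}$. Include in \eqref{NF} all matrices occurring in $q_1,\dots,q_k$. For $\G(S,y_0)$, the property follows directly from Theorem \ref{T-main}. For $\G_\a(y_0)$, it follows from that theorem and \eqref{tail} with $p=0$. \hf

\bigskip

{\bf Example.} The two limits can differ, by the mechanism known from \cite{LS92,OV}. Let $y=(n,a_1,a_2)\in\N^3$ and $y_0=(0,1,0)$. There are four controls. The first requires $a_1\ge1$ and adds $1$ to $n$. The second moves a unit from $a_1$ to $a_2$. The third requires $a_2\ge1$ and subtracts $1$ from $n$. The fourth does nothing. The third control costs $0$, and the others cost $1$. Every free step must be prepared by a paid step before the switch, so
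$$
V(S,y_0)\to{1\over2},\qquad V_\a(y_0)=1-\max_{k\ge0}(\a^{k+1}-\a^{2k+1})\to{3\over4}.
$$

\subsection{The Case of a Piecewise Constant Cost}

Suppose that $g(y,u)$ depends on $y$ only through the signs of finitely many affine functions with integer coefficients. Append these functions to \eqref{NF} as coordinates outside $P$.

Call a scheme {\em reduced} if, for each $k$, no coordinate has strictly opposite signs at $h_{k-1}$ and $h_k$. Any scheme can be made reduced without changing ${\cal J}(\Pi)$: replace all words by their $M$th powers for a suitable $M$, and split these powers where a coordinate changes sign. In a reduced scheme, all but a bounded number of the copies of $w_k$ in $\Pi_N$ have the same total cost $g_k$, which is independent of $N$. Consider the LP problem
\begin{equation}\label{LP}
g^*(\Pi):=\min\Big\{\sum_kg_k\la_k\;\Big|\;\la\ge0,\;\sum_k|w_k|\la_k=1,\;\sum_{j\le k}\la_jv(w_j)\in O_k\;\;\forall k\Big\}.
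\end{equation}
Here $O_k$ consists of the vectors whose coordinates are $\ge0$, $=0$ or $\le0$ according as those of $h_k$ are positive, zero or negative.

\begin{Proposition}
For such a cost, $\lim_{S\to\infty}V(S,y_0)$ is the infimum of $g^*(\Pi)$ over the countable set of reduced schemes.
\end{Proposition}

{\bf Proof.} The point $\la_k\equiv1/\Lambda$ is feasible and has cost ${\cal J}(\Pi)$, so $g^*(\Pi)\le{\cal J}(\Pi)$. This point satisfies all inequalities in \eqref{LP} strictly. Hence the rational points with the same property are dense in the feasible set.

Take such a point $\la$. Choose $M$ so that the numbers $M\la_k$ are integers and $M\sum_{j\le k}\la_jv(w_j)\ge h_k$ on $P$ for all $k$. Replace $w_k$ by $w_k^{M\la_k}$. For any $N\ge1$, the first and last copies of $w_k$ now start at states that are, on $P$, at least as large as the corresponding states in $\Pi_1$. The other copies start at convex combinations of these two states, and the original steps are translated by vectors nonnegative on $P$. We thus obtain a scheme.

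The signs of the positions are unchanged, so its limit average cost is $\sum g_k\la_k$. By \eqref{formula}, the Ces\`aro limit is at most $g^*(\Pi)$. Taking the infimum over $\Pi$ and using \eqref{formula} again completes the proof. \hf

\bigskip

A formula that is easy to evaluate should not be expected. Add to a Petri net a mode in which the state is frozen forever, and let the cost be $0$ when the net is frozen at a given target and $1$ otherwise. The limit is $0$ if the target is reachable and $1$ if it is not, and reachability is Ackermann-hard \cite{CO,Ler21}.

\subsection{The Role of the Assumptions}

Some restriction on the cost is needed, as the system $y(t+1)=y(t)+1$, $y_0=0$, with $g(y)=\sin\ln(1+y)$ shows. The rationality of $A$ cannot be dropped either.

\bigskip

{\bf Example.} Let the state consist of integers $n_i$, $k_i$, $a_i$, $i=1,2$, subject to
$$
n_i\ge0,\qquad a_i\ge0,\qquad0\le\sqrt2\,n_i-k_i\le1.
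$$
Initially $n_1=k_1=a_1=1$, and the other coordinates are zero. For $\{i,j\}=\{1,2\}$ there are controls of two kinds. Those of the first kind require $a_i\ge1$, subtract $1$ from $n_i$, add $2$ to $n_j$, and change $k_1$ and $k_2$ by arbitrary integers in $[-3,3]$. The control of the second kind requires $k_i-\sqrt2\,n_i\ge0$ and moves a unit from $a_i$ to $a_j$. This system has the form \eqref{A1}, except that $A$ is irrational.

A control of the first kind is possible only if $n_i>0$. The control of the second kind is possible only if $\sqrt2\,n_i=k_i$, which forces $n_i=0$. Thus all admissible processes have the same $n_i(t)$ and $a_i(t)$, and the choice $k_i=\lfloor\sqrt2\,n_i\rfloor$ gives an infinite one. The modes $a_1=1$ and $a_2=1$ alternate in phases of lengths $2^l+1$, $l=0,1,\dots$

Let $g$ be the indicator of the half-space $a_1\ge1$. Then
$$
\liminf_{S\to\infty}V(S,y_0)={1\over3},\qquad\limsup_{S\to\infty}V(S,y_0)={2\over3}.
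$$
By the Hardy--Littlewood theorem \cite{Hardy}, a bounded sequence with convergent Abel means has convergent Ces\`aro means. Hence $V_\a(y_0)$ has no limit either.

\end{document}
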